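\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\diff}[1]{\mathbf{diff}(#1)}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{A Short Proof of Support Recovery for Sparse Multidimensional Phase Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The MISTR algorithm of Novikov and White reconstructs the support of a sparse signal in dimension $d\ge2$ from its pairwise differences. Their main theorem concerns a Gaussian point process with about $n^{d\theta}$ points, $\theta<1/2$, observed at resolution $1/n$. It states that MISTR succeeds with high probability if it uses more than $2/(1/2-\theta)^2$ random projections. We give a short, self-contained proof. Its core is one union bound, and it needs no truncation, coupling, case analysis or limit theorem for convex hulls. The same argument shows that any number of projections above $\max\{1,1/(2-4\theta)\}$ suffices.
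\end{abstract}

\section{Introduction}

A detector in the far field of an object records the modulus of the object's Fourier transform and loses its phase. \emph{Phase retrieval} is the task of reconstructing the object from such data. This paper concerns sparse objects in dimension $d\ge2$ and the first stage of their reconstruction, which is to locate the support.

\subsection{The combinatorial approach}

The Fourier modulus of a signal determines its autocorrelation. Barring cancellations, a signal with support $V$ has an autocorrelation with support $\diff{V}=\{v-v':v,v'\in V\}$. This leads to the following problem \cite{JOH,RCLV}.

\begin{definition}[Support Recovery]
Two sets are \emph{equivalent} if a map $x\mapsto h\pm x$ carries one onto the other. Given $W=\diff{V}$, without multiplicities, find a set equivalent to $V$.
\end{definition}

\subsection{Related work for the combinatorial problem}

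When multiplicities are known, the problem can be solved by backtracking \cite{LSS}. Uniqueness for sets with no repeated differences is studied in \cite{RCLV}. Jaganathan, Oymak and Hassibi \cite{JOH}, following \cite{JH}, recover random subsets of $\{0,\dots,n-1\}$ of size $O(n^{1/2-\varepsilon})$, chiefly by intersecting translates of $W$. Novikov and White \cite{NW} carry out this intersection step in several directions and merge the results. Their algorithm is called MISTR.

The only proof of the guarantee for MISTR that we know is the original one. It truncates the point process to a ball and couples it to a homogeneous process. It then adapts from \cite{JOH} a case analysis of the ways in which a false point can survive the intersections. Finally, it uses Davydov's theorem on Gaussian convex hulls \cite{Da} to show that different directions select different extreme points.

\subsection{Our contribution and organization of paper}

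In effect, MISTR tests a candidate point $\ell$ against a few extreme points $a$ of $V$, which we call \emph{anchors}, by asking whether $\ell-a\in W$. A false positive thus has a representation $\ell=a+x-y$, with $x,y\in V$, for every anchor $a$. This starting point is from \cite{JOH,NW}. The probability of such an event is awkward to bound for two reasons: the anchors depend on all of $V$, and the representations may overlap.

We avoid the dependence by taking a union bound over all choices of anchors near the edge of the Gaussian cloud, where there are only $n^{o(1)}$ points. To deal with overlaps, we keep a representation only if its anchor does not occur in any representation kept before it. Each equation then contains a new independent variable, so no cases need to be distinguished. Equating the representations with one another eliminates $\ell$, so no bounded window is needed either.

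The resulting bound is also stronger. At $\theta=0.4$, for example, it requires $3$ projections instead of $201$. Lemmas \ref{key} and \ref{caps} replace the entire proof in \cite{NW}, which identifies success with the absence of false positives in the correctly aligned intersection. Lemma \ref{stop} is an addition: it checks that the search accepts this intersection and cannot stop at an inequivalent set.

Passing to a nearly disjoint family of representations is a classical device in probabilistic number theory \cite{ET,CKRV}, and our selection rule is a variant of it. The use of the roundness of a Gaussian sample to separate anchors is due to \cite{NW}. The choice between a point and its mirror image in Lemma \ref{stop} echoes the branching rule of \cite{LSS}.

Section \ref{algorithm} describes MISTR. Section \ref{results} states the theorem and derives it from the three lemmas, which are proved in the appendix.

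\section{Algorithm}\label{algorithm}

The algorithm and the deterministic observations in this section come from \cite{JOH,NW}. We include the short verifications.

\subsection{Notation and Setting}

Let $V$ be a set of $k\ge3$ points of the grid $\mathbb{Z}_n^d=(\frac1n\mathbb{Z})^d$, where $d\ge2$, and let $W=\diff{V}$. Let $k_{\min}$ be the least positive integer with $k_{\min}(k_{\min}-1)+1\ge|W|$. Then $\sqrt{|W|}\le k_{\min}\le k$.

MISTR receives $W$, an integer $\tau\ge2$ and a constant $c>1$. It draws independent uniform unit vectors $z^1,\dots,z^\tau$. Almost surely these are \emph{generic}: the $2\tau$ vectors $\pm z^i$ are distinct, and none is orthogonal to a nonzero integer vector. Inner product with $z^i$ then orders $\mathbb{Z}_n^d$ without ties, for every $n$.

\subsection{Projection and intersection steps}

For each $i$, MISTR sorts $W^i=\{w\in W:\inner{w}{z^i}\ge0\}$ along $z^i$. Let $u^i_{\max}$ be its largest element, and let $u^i_1$ be its largest element minus its second largest. The algorithm forms
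\[
U^i=\{0\}\cup\bigl[W^i\cap(W^i+u_1^i)\bigr].
\]

List $V$ as $v_0<\dots<v_{k-1}$ along $z^i$. The largest difference is $v_{k-1}-v_0$, and the next is either $v_{k-1}-v_1$ or $v_{k-2}-v_0$. Accordingly, let $(a_i,b_i,\epsilon_i)$ be either $(v_0,v_1,1)$ or $(v_{k-1},v_{k-2},-1)$. Then $u_1^i=\epsilon_i(b_i-a_i)$, and both $u_1^i$ and $u^i_{\max}$ lie in $\epsilon_i(V-a_i)$. The points $a_1,b_1,\dots,a_\tau,b_\tau$ are the \emph{anchors}.

The set $V^i=a_i+\epsilon_iU^i$ satisfies
\begin{equation}\label{sandwich}
V\subseteq V^i\subseteq(a_i+W)\cap(b_i+W).
\end{equation}
The first inclusion holds because $0\in U^i$ and because, for $v\in V\setminus\{a_i\}$, both $\epsilon_i(v-a_i)$ and $\epsilon_i(v-b_i)$ lie in $W^i$. The second holds because $u$ and $u-u_1^i$ lie in $W=-W$ for every $u\in U^i$.

If $|U^i|=k_{\min}$, MISTR returns $U^i$ at once. This answer is always correct, since \eqref{sandwich} then forces $V^i=V$.

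\subsection{Collaboration search}

Otherwise MISTR looks for a way to align the sets $U^i$. A \emph{node} of depth $p$ is a sequence of maps $O^1,\dots,O^p$, where $O^1$ is the identity and $O^i(u)=\pm(u-h_i)$ for some $h_i\in U^i$. Its \emph{collaboration} is $C=\bigcap_{i\le p}O^i(U^i)$. Nodes of depth $2,\dots,\tau$ are visited breadth first. A node is discarded, together with its extensions, only if it fails one of these tests:
\begin{itemize}
\item $O^i(u_1^i)\in C$ and $O^i(u^i_{\max})\in C$ for all $i\le p$;
\item $|C|\ge k_{\min}$ and $W\subseteq\diff{C}$.
\end{itemize}
The search stops at the first remaining node with $|C|<ck_{\min}$ and $\diff{C}=W$, and returns $C$. If there is no such node, it returns a best guess.

The \emph{correct} nodes are given by the maps
\[
O^i(u)=\epsilon_1(a_i+\epsilon_iu-a_1).
\]
These have the required form, with $h_i=\epsilon_i(a_1-a_i)\in U^i$. At depth $p$ their collaboration is
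\begin{equation}\label{correct}
\epsilon_1\bigl((V^1\cap\dots\cap V^p)-a_1\bigr)\supseteq\epsilon_1(V-a_1).
\end{equation}
The set on the right has $k$ points, has difference set $W$, and contains every $O^i(u^i_1)$ and $O^i(u^i_{\max})$. Hence a correct node is never discarded.

\section{Theoretical Results}\label{results}

\subsection{Probabilistic Setting}

Fix $\theta\in(0,1/2)$, and put $N=n^d$ and $s=N^\theta$. Let $\Phi_s$ be the centered Gaussian law on $\mathbb{R}^d$ with covariance $I/(2\ln s)$. Its density is
\begin{equation}\label{density}
\bigl((\ln s)/\pi\bigr)^{d/2}\,s^{-\|x\|^2}.
\end{equation}
Let $X$ be a sample from $\Phi_s$ rounded to the nearest point of $\mathbb{Z}_n^d$. Let $V_s$ be the set of values of a Poisson number, with mean $s$, of independent copies of $X$. Equivalently, grid points $x$ belong to $V_s$ independently with probability $1-\exp(-s\Phi_s(P_n(x)))$, where $P_n(x)$ is the cube of side $1/n$ centered at $x$. This is the model of \cite{NW}.

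As $y\to\infty$, a standard Gaussian vector $G$ in $\mathbb{R}^d$ satisfies $\prob(\|G\|\ge y)\asymp y^{d-2}e^{-y^2/2}$ and $\prob(G_1\ge y)\asymp y^{-1}e^{-y^2/2}$. Hence, uniformly over $r\in[1/2,2]$ and unit vectors $z$,
\begin{equation}\label{tails}
\begin{aligned}
\prob(\|X\|\ge r)&=s^{-r^2}(\ln s)^{O(1)},\\
\prob(\inner{X}{z}\ge r)&=s^{-r^2}(\ln s)^{O(1)}.
\end{aligned}
\end{equation}
Rounding is harmless here, because a change of $O(1/n)$ in $r$ multiplies $s^{-r^2}$ by $1+o(1)$.

Set $\delta=(\ln s)^{-1/2}$. Then $s^\delta=e^{\sqrt{\ln s}}$ is $N^{o(1)}$, yet it grows faster than every power of $\ln s$.

\begin{definition}[Outer Point]
A point $x$ is \emph{outer} if $\|x\|\ge1-3\delta$.
\end{definition}

By \eqref{density} and \eqref{tails}, uniformly in $x$,
\begin{equation}\label{costs}
\begin{aligned}
\prob(X\text{ is outer})&\le s^{-1}N^{o(1)},\\
\prob(X=x)&\le N^{-1+o(1)},\\
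\prob(X\text{ is outer and }X=x)&\le s^{-1}N^{-1+o(1)}.
\end{aligned}
\end{equation}
In words, being outer costs a factor $1/s$, taking a prescribed value costs a factor $1/N$, and the two costs multiply.

\subsection{Main Results}

\begin{theorem}\label{main}
Fix $d\ge2$, $\theta\in(0,1/2)$, $c>1$ and an integer
\[
\tau>\max\Bigl\{1,\frac1{2-4\theta}\Bigr\}.
\]
On input $\diff{V_s}$, MISTR with $\tau$ random projections returns a set equivalent to $V_s$ with probability tending to $1$ as $n\to\infty$. In particular, this holds whenever $\tau>2/(1/2-\theta)^2$.
\end{theorem}

The last sentence is the main theorem of \cite{NW}. It is a special case because $2/\varepsilon^2>\max\{1,1/(4\varepsilon)\}$ for $0<\varepsilon<1/2$.

By dominated convergence, we may fix generic directions $z^1,\dots,z^\tau$. The number of samples lies in $[s/2,2s]$ with probability tending to $1$, so we may also condition on its value $k$ in that range. From now on $V=\{X_1,\dots,X_k\}$, where the $X_j$ are independent copies of $X$. The abbreviation \emph{w.h.p.} means with probability tending to $1$, uniformly in such $k$. By \eqref{costs}, the probability that two samples coincide is at most $k^2N^{-1+o(1)}=o(1)$. Thus $|V|=k$ w.h.p.

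The first lemma says that any $2\tau$ outer points of $V$ are enough to exclude all false positives.

\begin{lemma}\label{key}
W.h.p., whenever $A\subseteq S\subseteq V$ and $A$ consists of $2\tau$ outer points,
\[
\bigcap_{a\in A}\bigl(a+\diff{S}\bigr)=S.
\]
\end{lemma}

The second shows that the anchors form such a set. For a unit vector $z$, define the cap
\[
K(z)=\{x:\|x\|\le1+\delta,\ \inner{x}{z}\ge1-\delta\}.
\]

\begin{lemma}\label{caps}
W.h.p., all points of $V$ have norm at most $1+\delta$, each cap $K(\pm z^i)$ contains at least $4\tau$ of them, and the anchors are $2\tau$ distinct outer points.
\end{lemma}

The third concerns the stopping rule.

\begin{lemma}\label{stop}
W.h.p., $k<ck_{\min}$, and every set $C$ with $\diff{C}=W$ is equivalent to $V$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{main}]
Assume the conclusions of the three lemmas. An answer returned before the search is correct, so suppose that the search takes place. Apply Lemma \ref{key} with $S=V$ and with $A$ the set of anchors. Together with \eqref{sandwich}, it gives $V^1\cap\dots\cap V^\tau=V$. By \eqref{correct}, the correct node of depth $\tau$ has collaboration $\epsilon_1(V-a_1)$. Since $k<ck_{\min}$, the search stops at this node or earlier. The set it returns has difference set $W$, so it is equivalent to $V$.
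\end{proof}

\subsection{Variations on Theorem \ref{main}}

The proof works for every fixed generic choice of directions, so it also covers the decorrelated directions used in the implementation in \cite{NW}. The number $\tau$ may depend on $n$ as well. To see this, apply the lemmas to the first $\tau_0$ directions, where $\tau_0$ is the least value allowed by the theorem. The search then stops by depth $\tau_0$ w.h.p.

\section{Conclusion}

The recovery guarantee for MISTR follows from one-point Gaussian estimates and a greedy choice of representations. The argument lowers the sufficient number of projections from quadratic to linear in $1/(1/2-\theta)$. We have not proved a matching lower bound, and we have not revisited the separate statements in \cite{NW} about running time and noise.

\appendices
\section{Proofs}

\subsection{Proof of Lemma \ref{key}}

Put $t=2\tau$, so that $t>3$ and $(1-2\theta)t>1$. The intersection clearly contains $S$. Suppose that, for some $A$ and $S$, it also contains a point $\ell\notin S$. Each $a\in A$ then gives a representation $\ell=a+x-y$ with $x,y\in S$. Here $y\ne a$, because otherwise $\ell=x\in S$.

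Select such triples $(a,x,y)$ one at a time, always for an $a\in A$ that occurs nowhere in the triples already selected. Stop when every point of $A$ has occurred. The number $m$ of selected triples satisfies $t/3\le m\le t$.

Label each point of $V$ by one sample index. The selection becomes a \emph{pattern}, by which we mean:
\begin{itemize}
\item index triples $(\alpha_j,\beta_j,\gamma_j)$, $1\le j\le m$, such that $\alpha_j$ differs from $\gamma_j$ and from all indices in earlier triples;
\item a set $J$ of $t$ indices that occur in these triples, including every $\alpha_j$.
\end{itemize}
This pattern is \emph{realized}, in the sense that $X_i$ is outer for each $i\in J$ and, for $2\le j\le m$,
\begin{equation}\label{equations}
X_{\alpha_j}+X_{\beta_j}-X_{\gamma_j}=X_{\alpha_1}+X_{\beta_1}-X_{\gamma_1}.
\end{equation}
It therefore suffices to show that w.h.p. no pattern is realized.

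Fix a pattern. Reveal its variables triple by triple, with $X_{\alpha_j}$ last in the $j$th triple. For $j\ge2$, the variable $X_{\alpha_j}$ has coefficient $1$ or $2$ in \eqref{equations}, and all other variables in that equation are revealed before it. So it must take one prescribed value. In all, $t$ variables must be outer and $m-1$ of them must take prescribed values. By independence and \eqref{costs}, this has probability at most $s^{-t}N^{1-m+o(1)}$.

There are $O(s^{3m})$ patterns with $m$ triples. The probability that one of them is realized is thus at most $N^{f(m)+o(1)}$, where
\[
f(m)=\theta(3m-t)+1-m.
\]
The function $f$ is affine, with
\[
f(t/3)=1-t/3<0,\qquad f(t)=1-(1-2\theta)t<0.
\]
Hence $f<0$ on $[t/3,t]$. Summing over the finitely many values of $m$ completes the proof. \qed

\subsection{Proof of Lemma \ref{caps}}

We use \eqref{tails} and the identity $s^{\delta^2}=e$. The expected number of samples of norm at least $1+\delta$ is $s^{-2\delta}(\ln s)^{O(1)}\to0$. For a unit vector $z$, the number of samples with $\inner{X_j}{z}\ge1-\delta$ is binomial with mean $s^{2\delta}(\ln s)^{O(1)}\to\infty$. The samples are distinct w.h.p., so the inequalities of Markov and Chebyshev give the first two claims.

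The anchors $a_i,b_i$ are the two largest points of $V$ along $-\epsilon_iz^i$. By the first two claims they lie in $K(-\epsilon_iz^i)$, and so they are outer. Every $x\in K(z)$ satisfies
\[
\|x-z\|^2\le(1+\delta)^2-2(1-\delta)+1=4\delta+\delta^2\to0.
\]
For large $n$ the caps $K(\pm z^i)$ are therefore disjoint, and the anchors are distinct. \qed

\subsection{Proof of Lemma \ref{stop}}

Step 1: \emph{the cutoff}. Consider the $k(k-1)$ differences $X_i-X_j$ with $i\ne j$, and let $Z$ be the number of pairs of them that coincide. Then $|W|\ge k(k-1)-Z$. Each coincidence prescribes one variable in terms of the others, so \eqref{costs} gives $\mathbb{E}Z\le k^4N^{-1+o(1)}=o(k^2)$. By Markov's inequality, $k_{\min}^2\ge|W|>k^2/c^2$ w.h.p.

Step 2: \emph{sums of outer points}. We claim that w.h.p. a sum of four outer points of $V$, with repetitions allowed, determines its terms up to order. A counterexample gives a linear relation among $r\le8$ different samples, all outer, with nonzero integer coefficients in $[-4,4]$. For each $r$ there are $O(s^r)$ possible relations. By \eqref{costs}, the probability that a given one holds with all its samples outer is at most $s^{-r}N^{-1+o(1)}$. A union bound proves the claim.

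Step 3: \emph{uniqueness}. Assume this claim and the conclusions of Lemmas \ref{key} and \ref{caps}. Order points along $z=z^1$, and let $v_-\in K(-z)$ and $v_+\in K(z)$ be the smallest and largest points of $V$. Suppose that $\diff{C}=W$. The largest element of $W$ is $v_+-v_-$, so after a translation the smallest and largest points of $C$ are also $v_-$ and $v_+$. Let $C'=v_-+v_+-C$ be the mirror image of $C$.

We show that every $v\in V\cap K(z)$ lies in $C\cup C'$. Write $v-v_-=x-y$ with $x,y\in C$. Since $x-v_-$ and $v_+-y$ lie in $\diff{C}=W$, there are $p,q,p',q'\in V$ with
\[
x-v_-=p-q,\qquad v_+-y=p'-q'.
\]
Each of these two vectors has inner product with $z$ at least $\inner{x-y}{z}\ge2-2\delta$. All norms in $V$ are at most $1+\delta$, so $p,q,p',q'$ are outer by the triangle inequality. Adding the two equations gives
\[
v+v_++q+q'=p+p'+v_-+v_-.
\]
Neither $v$ nor $v_+$ equals $v_-$, so Step 2 forces $q=q'=v_-$ and $v\in\{p,p'\}$. But then $p=x\in C$ and $p'=v_-+v_+-y\in C'$, as required.

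There are at least $4\tau$ such points $v$. After exchanging $C$ and $C'$ if necessary, $C$ therefore contains a set $A$ of $2\tau$ outer points of $V$. Lemma \ref{key} with $S=V$ gives
\[
C\subseteq\bigcap_{a\in A}(a+W)=V.
\]
We may now apply Lemma \ref{key} with $S=C$, which shows that the same intersection equals $C$. Hence $C=V$. \qed

\end{document}
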